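# Learning the dependence structure of rare events: the effective dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample bounds for the empirical stable tail dependence function (STDF) rely on a class of extreme regions whose VC dimension is the number $d$ of variables. They are void once $d$ exceeds the number $k$ of extremes. We ask what replaces $d$ for a given dependence structure. The answer lies in the upper tail of $K$, the number of distinct events that make up the limiting componentwise maximum. In the limit model, the expected number of sets of at most $r$ points cut out by the class is exactly $\mathbb E\binom{K+r}{r}$.

From this identity we derive upper and lower bounds on the error of the rank-based estimator, for every STDF and with absolute constants. They characterize dimension-free consistency and every dimension-free polynomial rate slower than $k^{-1/2}$. A phase transition occurs at Poisson tails, and the resulting rates are minimax optimal. For a Brown–Resnick field with Hurst index $\alpha$, finely sampled on $[0,1]^p$, the error is $k^{-\alpha/(\alpha+p)+o(1)}$.

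## 1 Introduction

Risk assessment often involves far more variables than extreme observations. Suppose that rainfall $X=(X^1,\dots,X^d)$ is recorded at the $d$ pixels of a radar image, and that a failure occurs as soon as one pixel exceeds its own threshold. Extreme Value Theory (EVT) approximates the failure probability by $l(p_1,\dots,p_d)$, where the $p_j$ are the marginal exceedance probabilities and $l$ is the STDF. The standard estimator $l_n$ uses the ranks of the $k$ largest of $n$ observations in each margin. Refining the image increases $d$ without limit while $k$ stays fixed.

For fixed $d$, the limit theory of $l_n$ is classical (Huang, 1992; Einmahl et al., 2012). Goix, Sabourin and Clémençon (2015) gave the first finite-sample bound. Assuming only that $l$ exists, they control the error on $[0,T]^d$, with probability $1-\delta$, by
$$
Cd\sqrt{\frac Tk\log\frac{d+3}{\delta}}+\text{bias}.\tag{1}
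$$
Their concentration tools were refined by Lhaut et al. (2022) and Clémençon et al. (2023). In high dimension, Bücher et al. (2026) linearize $l_n$ simultaneously over many low-dimensional margins; for the full function their remainder contains $d/\sqrt k$. For random functions, de Haan and Lin (2003) prove consistency, and Einmahl and Segers (2021) obtain the rate $k^{-1/2}$ uniformly over events involving a bounded number of sites.

We know of no result that identifies which feature of $l$ governs the error when all coordinates are involved. This paper shows that it is the law of $K$, the number of "storms" that contribute to the componentwise maximum. This variable is familiar from the conditional simulation of max-stable processes (Wang and Stoev, 2011; Dombry and Éyi-Minko, 2013).

The argument rests on two observations. First, homogeneity allows the expected shattering coefficients of the class behind (1) to be computed exactly from $K$. This gives upper bounds. Second, the configurations counted in that computation produce jumps of $l_n$, whereas $l$ is continuous. This gives lower bounds for the rank-based estimator itself.

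Section 2 sets the notation and defines the effective dimension. Section 3 proves the counting identity. Section 4 contains the main bounds and their consequences, and Section 5 discusses their limits.

## 2 Background in extreme value theory

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Operations and inequalities on vectors are componentwise.

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, with continuous margins $F_j$, and put $U^j=1-F_j(X^j)$. For $x\in[0,\infty)^d$ let
$$
A_x=\{z\in(0,\infty]^d:\ z_j<x_j\text{ for some }j\},\qquad \tilde F(x)=\mathbb P(U\in A_x).
$$
We assume that the limit
$$
l(x)=\lim_{t\to0}t^{-1}\tilde F(tx)=\Lambda(A_x)
$$
exists. The exponent measure $\Lambda$ satisfies $\Lambda(tB)=t\Lambda(B)$ and has Lebesgue margins. The function $l$ is monotone, homogeneous and subadditive, and $l(x)\ge\max_jx_j$. The extremal coefficient is $\theta=l(1,\dots,1)\in[1,d]$.

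For real $k\ge1$, the empirical STDF is
$$
l_n(x)=\frac1k\,\#\{i:\ \text{for some }j,\ U_i^j\text{ is among the }\lfloor kx_j\rfloor\text{ smallest of }U_1^j,\dots,U_n^j\}.
$$
It depends only on the ranks of the data.

Let $N_t$ be a Poisson process with intensity $t\Lambda$, and let $N=N_1$. Then $N_t$ has the law of $N/t$. In each coordinate its finite values form a homogeneous Poisson process, so there are almost surely no ties. Write $l_\infty$ for the statistic above, computed from the points of $N_t$. Its law does not depend on $t$.

The point process $\{nU_i\}$ converges in law to $N$ (Resnick, 2007, Chapter 6). On bounded sets, $l_n$ depends on finitely many ranks, and these are continuous at configurations without ties. Hence
$$
\mathcal E(k):=\lim_{n\to\infty}\mathbb E\Big[1\wedge\sup_{l(x)\le1}|l_n(x)-l(x)|\Big]=\mathbb E\Big[1\wedge\sup_{l(x)\le1}|l_\infty(x)-l(x)|\Big].
$$
This is the error that remains with $k$ extremes once the bias has vanished. The domain $\{l\le1\}$ describes the failure events of probability up to about $k/n$. Cubes are treated in Remark 11.

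Write $\wedge S$ for the componentwise minimum of a set $S$. The reciprocal of $\wedge N$ is the simple max-stable vector with STDF $l$. Let
$$
K=\#\{z\in N:\ z_j=(\wedge N)_j\text{ for some }j\}\in\{1,\dots,d\}
$$
be its number of extremal functions. For $0<\varepsilon\le1$, set
$$
\psi(\varepsilon)=\log\max_m\ \varepsilon^{-m}\,\mathbb P(K=m).
$$
The **effective dimension at accuracy $\varepsilon$**, denoted by $D(\varepsilon)$, is the largest $m$ attaining this maximum.

As a function of $\log(1/\varepsilon)$, $\psi$ is convex and piecewise linear with slope $D$, and $\psi(1)\le0$. Thus $D$ is nonincreasing in $\varepsilon$, with $1\le D\le d$. Using also $\sum_{m\ge1}2^{-m}=1$, we get
$$
\psi(\varepsilon)\le\int_\varepsilon^1D(y)\frac{dy}y\le D(\varepsilon)\log\frac1\varepsilon,
\qquad
\mathbb E(2\varepsilon)^{-K}\le e^{\psi(\varepsilon)}\le\mathbb E\,\varepsilon^{-K}.\tag{2}
$$

## 3 A Sauer-type identity for extreme regions

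Sauer's lemma bounds the number of sets that a class cuts out of the worst possible sample. For the class $\{A_x\}$ and a sample of extremes, the mean of this number can be computed.

A *trace* is a set of the form $N_t\cap A_x$. Let $\Delta_r(N_t)$ be the number of traces with at most $r$ points, and let $H(r)=\log\mathbb E\Delta_r(N_t)$. This does not depend on $t$. A finite set $S$ is a *basis* if $\wedge S$ is finite and each point of $S$ is strictly smaller than all the others in some coordinate.

**Theorem 1.** *For every STDF, all integers $m\ge1$ and $r\ge0$, and all $t>0$,*
$$
\Lambda^{\otimes m}\{S\text{ is a basis},\ l(\wedge S)\le t\}=t^m\,\mathbb P(K=m),\tag{3}
$$
$$
\mathbb E\,\Delta_r(N)=\mathbb E\binom{K+r}{r}.\tag{4}
$$

**Proof.** We first show that $S\mapsto N\cap A_{\wedge S}$ is a bijection from the bases contained in $N$ to the traces. Given a trace $Q=N\cap A_x$, the vector $y=\wedge(N\setminus Q)\ge x$ is finite, and $N\cap A_y=Q$. The points attaining its coordinates form a basis. Conversely, if $Q=N\cap A_{\wedge S}$, then $\wedge(N\setminus Q)=\wedge S$. As there are no ties, this determines $S$.

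Let $\mu_m(t)$ be the left side of (3). Every point of such a basis has a coordinate at most $t$, so $\mu_m(t)\le(\theta t)^m<\infty$. By homogeneity, $\mu_m(t)=t^m\mu_m(1)$. A basis $S$ is disjoint from $A_{\wedge S}$. By the multivariate Mecke formula, the expected number of bases with $m$ points whose trace has exactly $i$ points is therefore
$$
\frac1{m!}\int_0^\infty e^{-t}\frac{t^i}{i!}\,d\mu_m(t)=\binom{m+i-1}{i}\mu_m(1).
$$
The basis of the empty trace has $K$ points, so the case $i=0$ gives $\mu_m(1)=\mathbb P(K=m)$. Summing over $i\le r$ and over $m$ gives (4). ∎

**Remark 2 (Comparison with existing counts).** Counting bases by the number of points that violate them goes back to Clarkson and Shor (1989). For bases of constant size the binomial count is known; see Gärtner and Welzl (2001). The scaling step is of the kind used by Møller and Zuyev (1996), and the case $m=1$ of (3) is equivalent to the concurrence formula of Dombry et al. (2018).

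Random trace counts and shattered subsets are also known to characterize limit theorems for general classes (Vapnik and Chervonenkis, 1971; Giné and Zinn, 1984; Talagrand, 1988). What (4) adds is that, for extremes, a single random variable gives the count at every scale.

**Remark 3 (Simpler bounds).** For $\varepsilon\le1/4$ we have $\binom{m+r}{r}(2\varepsilon)^m(1-2\varepsilon)^r\le1$. So (2) and (4) give, for all $r\ge0$,
$$
H(r)\le\psi(\varepsilon)+4\varepsilon r.\tag{5}
$$
The Mecke computation also gives $\mathbb E[l(\wedge N);K=m]=m\,\mathbb P(K=m)$. The coordinates of $\wedge N$ have mean one and $l$ is convex, so $\theta\le\mathbb EK$. By (2), $2^{\mathbb EK}\le\mathbb E2^K\le4^{D(1/4)}$. Hence
$$
\theta\le2D(1/4).\tag{6}
$$

The next two lemmas turn the count into approximation properties. They are proved in Appendix A.

**Lemma 4 (Relative deviations).** *Let $t\ge1$ and $0<a\le48t$. With probability at least $1-3e^{H(61t)-a/12}$, the following hold for all $x\le y$ with $l(y)\le3$, where $B=A_y\setminus A_x$:*

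*(i) $N_t(A_y)<48t$;*

*(ii) $N_t(B)\le\max\{a,16t\Lambda(B)\}$;*

*(iii) if $N_t(B)=0$, then $\Lambda(B)<2a/t$.*

Put $\varepsilon_i=2^{-i}$, $D_i=D(\varepsilon_i)$ and $h_i=D_1+\dots+D_i$. By (2), $h_i\ge\max\{i,\psi(\varepsilon_i)\}$.

**Lemma 5 (Brackets).** *For each $i\ge14$ there are finite sets $\mathcal X_i,\mathcal Y_i\subset[0,\infty)^d$ with*
$$
\log|\mathcal Y_i|\le Ch_i,\qquad\log|\mathcal X_i|\le Ch_i\log(ed),
$$
*and with the following property. Whenever $l(x)\le2$, there are $x^-\in\mathcal X_i$ and $x^+\in\mathcal Y_i$ such that $x^-\le x\le x^+$ and $l(x^+)-l(x^-)\le\min\{1,C\varepsilon_i\}$.*

## 4 Two-sided bounds on the STDF

For $k>0$ define
$$
\underline R(k)=\sup\{\varepsilon\in(0,1]:\ D(\varepsilon)\ge k\varepsilon\},
\qquad
R(k)=\int_0^1\min\Big\{1,\sqrt{\frac{D(\varepsilon)}{k\varepsilon}}\Big\}\,d\varepsilon .
$$
Thus $\underline R(k)$ is the part of the integral $R(k)$ on which the integrand equals one. Both depend only on the law of $K$, and $R(k)\le2\sqrt{d/k}$. Our main result is the following.

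**Theorem 6.** *For every $d$, every STDF and every $k\ge1$,*
$$
c\,\underline R(k)\ \le\ \mathcal E(k)\ \le\ C\min\Big\{R(k/\theta),\ R(k)+\sqrt{\frac{\theta\log(ed)}k}\Big\}.
$$

The upper bound has a counterpart for finite $n$.

**Theorem 7.** *Let $n\ge3k$, $T\ge1/\theta$ and $0<\delta<1$, and set*
$$
b=\sup_{l(x)\le3,\ x\le2T}\Big|\frac nk\tilde F\Big(\frac knx\Big)-l(x)\Big|.
$$
*With probability at least $1-\delta$,*
$$
1\wedge\sup_{l(x)\le1,\ x\le T}|l_n(x)-l(x)|\le C\Big[R\Big(\frac k{\log(ed)}\Big)+\sqrt{\frac\theta k\log\frac{ed}\delta}+b\Big].
$$
*If $\tilde F=l$ on $[0,3k/n]^d$, the right side may be replaced by $C\big[R(k/\theta)+\sqrt{(\theta/k)\log(e/\delta)}\big]$.*

Now let $\mathcal L$ be any family of STDFs, of arbitrary dimensions, and let $\mathcal E_{\mathcal L}(k)=\sup_{l\in\mathcal L}\mathcal E(k)$. For $s>0$, consider the condition that for some $M<\infty$,
$$
\mathbb P(K=m)\le M^m\,m^{-m/s}\quad\text{for all }m\ge1\text{ and }l\in\mathcal L.\tag{$\mathrm T_s$}
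$$
The value $s=1$ corresponds to Poisson tails. Set
$$
r_s(k)=\begin{cases}k^{-1/2},&s<1,\\ k^{-1/2}\log(ek),&s=1,\\ k^{-1/(1+s)},&s>1.\end{cases}
$$

**Corollary 8 (Dimension-free rates).**

*(a) $\mathcal E_{\mathcal L}(k)\to0$ if and only if $\sup_{\mathcal L}\mathbb E\lambda^K<\infty$ for every $\lambda>1$.*

*(b) For $s>1$, $\mathcal E_{\mathcal L}(k)=O(k^{-1/(1+s)})$ if and only if $(\mathrm T_s)$ holds.*

*(c) For $s\le1$, $(\mathrm T_s)$ implies $\mathcal E_{\mathcal L}(k)=O(r_s(k))$. Conversely, $\mathcal E_{\mathcal L}(k)=O(k^{-1/2})$ implies $(\mathrm T_1)$.*

*(d) For a single STDF, let $d_*=\sup_\varepsilon\varepsilon D(\varepsilon)\in[1,d]$. The best constant in a $k^{-1/2}$ bound satisfies*
$$
c\sqrt{d_*}\le\sup_{k\ge1}\sqrt k\,\mathcal E(k)\le C\sqrt{d_*}\,\log(ed).
$$

No estimator improves on the three rates, including the logarithm at $s=1$.

**Theorem 9 (Optimality).** *For each $s>0$ there is $M_s$ with the following property. Let $n\ge12k$. Let $\mathcal P$ consist of the laws with continuous margins, in any dimension, such that $\tilde F=l$ on $[0,3k/n]^d$ and $(\mathrm T_s)$ holds with $M=M_s$. Then*
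$$
\inf_{\hat l}\ \sup_{\mathcal P}\ \mathbb E\Big[1\wedge\sup_{l(x)\le1}|\hat l(x)-l(x)|\Big]\asymp r_s(k),
$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$ and the constants depend only on $s$. The rate is attained by $l_n$.*

The slow regime contains a standard model of spatial extremes. Let $G$ be a centred Gaussian field on $\mathbb R^p$ with $G(0)=0$ and $\mathrm{Var}(G(\sigma)-G(\sigma'))=|\sigma-\sigma'|^{2\alpha}$, where $0<\alpha<1$. Put $W(\sigma)=G(\sigma)-|\sigma|^{2\alpha}/2$. The Brown–Resnick STDF at sites $\sigma_1,\dots,\sigma_d$ is $l(x)=\mathbb E\max_jx_je^{W(\sigma_j)}$ (Kabluchko et al., 2009).

**Theorem 10 (Brown–Resnick fields).** *As $k\to\infty$,*
$$
\mathcal E(k)=k^{-\alpha/(\alpha+p)+o(1)},
$$
*uniformly over regular grids of $[0,1]^p$ with at least $k$ sites. The upper bound is uniform over all finite sets of sites in $[0,1]^p$.*

Theorems 9 and 10 are proved in Appendices B and C.

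**Remark 11 (Comparison with existing bounds).** Apply Theorem 7 with $(k\theta T,1/\theta)$ in place of $(k,T)$, and rescale. If $1\le k\theta T\le n/3$, the error on $[0,T]^d$ is at most
$$
C\Big[\theta T\,R\Big(\frac{k\theta T}{\log(ed)}\Big)+\theta\sqrt{\frac Tk\log\frac{ed}\delta}+\sup_{x\le2T}\Big|\frac nk\tilde F\Big(\frac knx\Big)-l(x)\Big|\Big]
$$
with probability $1-\delta$, whenever this quantity is below $\theta T$. The crude estimates $D\le d$ and $\theta\le d$ give back (1), up to a constant factor on the bias.

**Remark 12 (Interpretation).** For a planar field with $\alpha=1/2$, refining the grid never destroys consistency, but the rate becomes $k^{-1/5+o(1)}$. Slow rates of this type are familiar for large classes of sets (Dudley, 1982).

The tail of $K$ cannot be replaced by its mean. In the logistic model with parameter $a\in(0,1)$, the hitting partition is Poisson–Dirichlet$(a,0)$ (Stoev and Wang, 2019). Thus $\mathbb EK\asymp d^a$, but $\mathbb P(K=d)=a^{d-1}$. By (2), $D(a/2)$ is of order $d$, so consistency requires $k/d\to\infty$.

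The proofs of Theorems 6 and 7 use four lemmas. The first two separate the sampling error from the effect of the margins, as in Goix et al. (2015). The last two concern the jumps of the estimator.

Let $\xi$ be either the point process $\{nU_i/k\}_{i\le n}$, with $n\ge3k$, or $N_k$. In the second case, $l_n$ stands for $l_\infty$. Call $\xi$ *exact* if $\xi=N_k$ or if $\tilde F=l$ on $[0,3k/n]^d$. In the exact case put $L=1$, $b=0$ and $T=\infty$. Otherwise put $L=\log(ed)$.

**Lemma 13 (Known margins).** *Let $u\ge1$ and $\rho=R(k/L)+\sqrt{u/k}+b$. If $\rho\le c$, then with probability at least $1-Ce^{-u}$,*
$$
\sup_{l(x)\le2,\ x\le2T}|\xi(A_x)/k-l(x)|\le C\rho .
$$

**Proof.** Let $I$ be the largest integer with $\varepsilon_I>\rho$. Then $\varepsilon_I\le2\rho$, and $I\ge14$ if $c$ is small.

Let $k'=k/L$ and let $g$ be the integrand of $R(k')$. Since $g$ is nonincreasing, $\varepsilon_Ig(\varepsilon_I)\le R(k')<\varepsilon_I$. Hence $D_j\le D_I<k'\varepsilon_I$ for $j\le I$. The numbers $w_j=\sqrt{\varepsilon_jD_j/k'}=\varepsilon_jg(\varepsilon_j)$, for $j\le I$, therefore sum to at most $2\rho$. Moreover,
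$$
\sqrt{\varepsilon_ih_i/k'}\le\sum_{j\le i}2^{-(i-j)/2}w_j,\qquad D_j/k'\le2^{-(I-j)/2}w_j .
$$
Summing these bounds, and using $u/k\le\varepsilon_I$, we obtain
$$
\sum_{i\le I}\Big[\sqrt{\frac{\varepsilon_i(Lh_i+u)}k}+\frac{Lh_i+u}k\Big]\le C\rho.\tag{7}
$$

Let $\nu=\mathbb E\xi/k$. For $14\le i\le I$, let $x^{(i)}=x^+\wedge2T$, with $x^+$ given by Lemma 5 at level $i$. Put $x^{(13)}=0$. For $14\le i\le I$ we have $\nu(A_{x^{(i)}}\setminus A_x)\le C\varepsilon_i+2b\le C\varepsilon_i$. Hence
$$
\nu(A_{x^{(i)}}\triangle A_{x^{(i-1)}})\le C\varepsilon_i,
$$
the case $i=14$ being trivial. There are at most $e^{Ch_i}$ such pairs of sets. Apply Bernstein's inequality to each difference of indicators, with total failure probability $2e^{-u-i}$ at level $i$. By (7), outside an event of probability $Ce^{-u}$,
$$
\sup_x|\xi(A_{x^{(I)}})/k-\nu(A_{x^{(I)}})|\le C\rho .
$$
Also $|\nu(A_{x^{(I)}})-l(x)|\le C\rho$. It remains to prove that, with probability at least $1-Ce^{-u}$,
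$$
\sup_x\xi(A_{x^{(I)}}\setminus A_x)\le Ck\rho.\tag{8}
$$

If $\xi$ is not exact, enlarge the set to $A_{x^{(I)}}\setminus A_{x^-}$, with $x^-\in\mathcal X_I$. There are at most $e^{CLh_I}$ such sets, each of $\nu$-measure at most $C\rho$. Bernstein's inequality and (7) give (8).

If $\xi=N_k$, use Lemma 4(ii) with $t=k$ and $a=12(H(61k)+u)$. By (5) at $\varepsilon_I$ and by (7), $a\le Ck\rho\le48k$. This gives (8).

Finally, let $\xi$ be exact with $n$ finite. A sample of Poisson$(n)$ size has the same joint law of counts as $N_k$ on the sets $A_y$, $y\le3$. Failure of (8) is preserved when points are added, and the Poisson size is at least $n$ with probability at least $1/2$. So the failure probability is at most twice that of the previous case. ∎

**Lemma 14 (Effect of the ranks).** *Let $u\ge1$ and $\eta=C\sqrt{\theta(u+\log d)/k}$. If $\xi$ is exact, one may instead take $\eta=C[R(k/\theta)+\sqrt{\theta u/k}]$. Suppose that $\eta\le1/8$. With probability at least $1-Ce^{-u}$, for every $x\le T$ with $l(x)\le1$ there is $x'\le2T$ such that*
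$$
l_n(x)=\xi(A_{x'})/k,\qquad|l(x')-l(x)|\le6\eta .
$$

**Proof.** Let $\xi_j(y)$ count the points with $z_j<y$. We claim that, with the stated probability,
$$
|\xi_j(y)/k-y|\le\eta\,(y+1/\theta)\qquad(j\le d,\ 0\le y\le2).\tag{9}
$$
Let $\lambda_i=\min\{1,2^i/\theta\}$ for $0\le i\le\lceil\log_2\theta\rceil$. Each $y\le2$ satisfies $y\le2\lambda_i$ and $\lambda_i\le y+1/\theta$ for some $i$. So it suffices to bound the deviation on $[0,2\lambda_i]$ by $\eta\lambda_i$, for every $i$.

For one margin and $v\ge1$, this deviation is at most $C(\sqrt{\lambda_iv/k}+v/k)$ with probability $1-e^{-v}$. This is Theorem 1 of Goix et al. (2015) for half-lines, or Doob's inequality in the Poisson case. Taking $v=u+i+\log d$ proves (9) for the first choice of $\eta$. For the second choice, apply Lemma 13 to the exact process $\xi/\lambda_i$, with $(k\lambda_i,u+i)$ in place of $(k,u)$, and use that $R$ is nonincreasing.

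Now let $x'_j$ be the $(\lfloor kx_j\rfloor+1)$-th smallest $j$-th coordinate in $\xi$. Then $l_n(x)=\xi(A_{x'})/k$. By (9), $\xi_j(2)>k$, so $x'_j<2$. Since $1/k\le\eta/\theta$, (9) gives $|x'_j-x_j|\le\eta(x'_j+2/\theta)$, and hence
$$
|x'_j-x_j|\le3\eta\,(x_j+1/\theta).
$$
It follows that $x'\le2T$ and that $|l(x')-l(x)|\le l(|x'-x|)\le3\eta(l(x)+1)$. ∎

For the lower bound, write $\partial_x=\{z\ge x:\ z_j=x_j\text{ for some }j\}$.

**Lemma 15 (Jumps of the estimator).** *Compute $l_\infty$ from $N_t$, for any $t>0$. Almost surely, for every $x$ with $N_t(A_{2x})\le k/2$,*
$$
1\wedge\sup_{l(y)\le1}|l_\infty(y)-l(y)|\ge\frac{N_t(\partial_x)}{2k}.
$$

**Proof.** Let $ky_j$ be the number of points with $z_j\le x_j$. Then $kl_\infty(y)=N_t(A_x\cup\partial_x)\le k/2$. A point of $\partial_x$ has rank at least $ky_j$ in every coordinate $j$. So, for every $\lambda<1$,
$$
l_\infty(\lambda y)\le l_\infty(y)-N_t(\partial_x)/k .
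$$
If $l(y)\le1$, let $\lambda\uparrow1$ and use the continuity of $l$. If $l(y)>1$, the error at $y/l(y)$ is at least $1/2$. ∎

The next lemma combines a weak second-moment bound with concentration, a device due to Frieze (1990).

**Lemma 16 (Existence of large jumps).** *There are absolute constants $c_1,\varepsilon_*\in(0,1/4)$ with the following property. Let $\varepsilon\le\varepsilon_*$, $m=D(\varepsilon)$ and $t=m/\varepsilon$. With probability at least $c_1$, some $x$ satisfies $N_t(\partial_x)\ge c_1m$ and $N_t(A_{2x})\le48t$.*

**Proof.** Let $Z$ count the bases $S\subset N_t$ with $|S|=m$, $l(\wedge S)\le1$ and $N_t(A_{\wedge S})\le2t$. Put $\zeta=t^m\mathbb P(K=m)/m!$. The choice of $m$ gives $\zeta\ge e^{\psi(\varepsilon)}$. By (3), the Mecke formula and Markov's inequality, $\mathbb EZ\ge\zeta/2$.

Distinct bases have distinct traces, so $Z\le\Delta_{2t}(N_t)$. Adding $m$ points multiplies $\Delta_{2t}$ by at most $2^m$. The Mecke formula and (5) then give
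$$
\mathbb EZ^2\le\zeta\,2^me^{H(2t)}\le\zeta\,2^me^{\psi(\varepsilon)+8m}\le\zeta^2e^{9m}.
$$
Consequently $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-11m}$.

Let $V=m\wedge\max_{l(x)\le1}N_t(\partial_x)$. It equals $m$ when $Z>0$. It is also the largest size of a subset of $N_t$ having a fixed hereditary property: the subset has at most $m$ points and lies in some $\partial_x$ with $l(x)\le1$. For such functions of independent variables, Boucheron et al. (2000) prove
$$
\mathbb Ee^{\lambda V}\le\exp\big((e^\lambda-1)\mathbb EV\big),\qquad\lambda>0.
$$
The inequality extends to $N_t$ by binomial approximation, because $V$ is bounded and depends only on the points in a set of finite measure. Taking $\lambda=12$ gives $\mathbb EV\ge e^{-12}m$. With $c_1=e^{-12}/3$, the bound $V\le m$ yields $\mathbb P(V\ge c_1m)\ge2c_1$.

Finally, (2) and (5) give $H(61t)\le m\log(1/\varepsilon)+244m\le t$ if $\varepsilon_*$ is small. Lemma 4(i) with $a=48t$ then fails with probability at most $3e^{-3t}\le3e^{-3/\varepsilon_*}\le c_1$. ∎

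**Proof of Theorems 6 and 7.** Lemmas 13 and 14 bound the truncated error by $C(\rho+\eta)$, with probability at least $1-Ce^{-u}$. This bound is trivial when $\rho>c$ or $\eta>1/8$. Taking $u=\log(C/\delta)$ proves Theorem 7. Integrating over $u$, with $\xi=N_k$, proves the upper bounds of Theorem 6.

For the lower bound, suppose that $D(\varepsilon')\ge k\varepsilon'$. Apply Lemma 16 with $\varepsilon=\varepsilon_*\varepsilon'$, and note that $t\ge k$. Keep each point of $N_t$ independently with probability $k/(400t)$. The result is a copy of $N_{k/400}$.

Condition on a realization of $N_t$ in the event of Lemma 16, and fix the corresponding $x$. By Markov's inequality, at most $k/2$ points of $A_{2x}$ are kept, with probability at least $3/4$. The number kept in $\partial_x$ is binomial with mean at least $c_1\varepsilon k/400$.

If $c_1\varepsilon k/400\ge16$, Chebyshev's inequality shows that this number is at least half its mean with probability at least $3/4$. Lemma 15 then gives $\mathcal E(k)\ge c\varepsilon$. Otherwise $\varepsilon\le C/k$. Since $l_\infty(y,0,\dots,0)=0$ for $y<1/k$, we have $\mathcal E(k)\ge1/k\ge c\varepsilon$ in this case too. ∎

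**Proof of Corollary 8.** We first express the tail conditions through $D$. For $\varepsilon\le1/2$, (2) gives $\psi(\varepsilon)\ge0$, so convexity gives $D(\varepsilon)\log2\le\psi(\varepsilon/2)$. Together with (2), this has two consequences:

- The moment condition in (a) holds exactly when $\sup_{\mathcal L}D(\varepsilon)<\infty$ for every $\varepsilon$.
- Uniformly on $\mathcal L$, $D(\varepsilon)=O(\varepsilon^{-s})$ exactly when $\psi(\varepsilon)\le O(\varepsilon^{-s})$.

The last property is equivalent to $(\mathrm T_s)$. Indeed, $(\mathrm T_s)$ gives $\psi(\varepsilon)\le(M/\varepsilon)^s/(es)$ on maximizing over $m$. For the converse, use $\mathbb P(K=m)\le\varepsilon^me^{\psi(\varepsilon)}$ at $\varepsilon=m^{-1/s}$.

By (6), each of these conditions bounds $\theta$ on $\mathcal L$. The sufficiency claims follow from $\mathcal E(k)\le CR(k/\theta)$, by dominated convergence in (a) and by direct integration in (b) and (c).

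For necessity, Theorem 6 gives $\mathcal E(D(\varepsilon)/\varepsilon)\ge c\varepsilon$. So uniform consistency bounds $D(\varepsilon)$ on $\mathcal L$. Likewise, a bound $\mathcal E(k)\le M'k^{-1/(1+s)}$ for all $k$ forces $D(\varepsilon)\le(M'/c)^{1+s}\varepsilon^{-s}$. With $s=1$ this also proves the lower bound in (d).

For the upper bound in (d), use $\theta\le8d_*$ and
$$
\sqrt k\,R(k)\le\int_0^1\sqrt{\min\{d,d_*/\varepsilon\}/\varepsilon}\;d\varepsilon=\sqrt{d_*}\,\big(2+\log(d/d_*)\big).\qquad∎
$$

## 5 Discussion

The law of the number of extremal functions decides whether the empirical STDF is consistent regardless of dimension. It also determines every dimension-free polynomial rate slower than $k^{-1/2}$. No smoothness or parametric assumption is needed.

The two sides of Theorem 6 need not agree for an individual STDF and a given $k$. Under tail independence, $K=d$ and $\mathcal E(k)=\min\{1,d/k\}=\underline R(k)$, so the lower bound is attained. Theorem 9 shows that the upper rates are attained over the classes $(\mathrm T_s)$. We have not found a necessary and sufficient condition for the exact rate $k^{-1/2}$ at the Poisson boundary, nor the optimal dependence on $\theta$.

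As in (1), the bias is left unquantified, and its presence costs a factor $\log(ed)$ in the effective sample size. Finally, Theorem 10 concerns $l_n$ only. Estimators that use the homogeneity of $l$, or the parametric form of the model, may converge faster on that example.

## Appendix A. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** We use the double-sample argument of Vapnik and Chervonenkis (1971) and Haussler and Welzl (1987). We may assume $a\ge6$, since otherwise the claim is void.

Suppose that the conclusion fails. Then there is a pair $x\le y$, with $l(y)\le3$ and $N_t(A_y)\le49t$, for which one of the following holds:
$$
N_t(B)\ge\max\{a,16t\Lambda(B)\},\qquad\text{or}\qquad N_t(B)=0\ \text{ and }\ t\Lambda(B)\ge2a .
$$
This is clear if (i) holds. If (i) fails, lower the coordinates of $y$ one at a time until $N_t(A_y)=\lceil48t\rceil$, and take $x=0$.

Fix such a pair, and let $N'$ be an independent copy of $N_t$. Each of the following has conditional probability at least $3/4$:

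- $N'(A_y)\le12t$, by Markov's inequality;
- in the first case, $N'(B)\le N_t(B)/4$, by Markov's inequality;
- in the second case, $N'(B)\ge a$, since the Poisson lower tail is at most $e^{-a/4}$.

So, with conditional probability at least $1/2$, the union $N_t\cup N'$ has two traces, each with at most $61t$ points, whose difference is unbalanced. That is, the difference has at least $a$ points, and one of the two samples supplies at most a fifth of them.

Given the union, the sample labels are independent fair coins. By Hoeffding's inequality, a fixed difference is unbalanced with probability at most $2e^{-a/6}$. The failure probability is thus at most
$$
2\,\mathbb E\min\{1,\,2\Delta_{61t}(N_{2t})^2e^{-a/6}\}\le2\sqrt2\,e^{H(61t)-a/12},
$$
where we used $\min\{1,v\}\le\sqrt v$. ∎

**Proof of Lemma 5.** Take $t=h_i/\varepsilon_i$ and $a=3000h_i$. By (5), $H(61t)\le245h_i$. Also $2a/t=6000\varepsilon_i\le1/2$. By Lemma 4 and Markov's inequality, some realization of $N_t$ satisfies (i)–(iii) and $\Delta_{61t}\le2e^{245h_i}$. Fix it, and let
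$$
\mathcal Y_i=\{\wedge(N_t\setminus Q):\ Q\text{ a trace},\ |Q|\le61t\}.
$$

*Upper bracket.* Let $l(x)\le2$, $Q=N_t\cap A_x$ and $x^+=\wedge(N_t\setminus Q)$. By (i), $x^+\in\mathcal Y_i$. Every $y$ on the segment from $x$ to $x^+$ has $N_t(A_y\setminus A_x)=0$. By (iii), $l(y)\le3$ then implies $l(y)<l(x)+2a/t\le5/2$. By continuity along the segment, $l(x^+)<l(x)+2a/t$.

*Lower bracket.* Consider the vectors $x'\le x$ such that every $z\in Q$ has $z_j\le x'_j$ for some $j$. They form a nonempty compact set. Choose a minimal element $x^-$. Apply (iii) to the pair $\lambda x^-\le x\vee\lambda x^-$ and let $\lambda\downarrow1$. This gives $l(x)-l(x^-)\le2a/t$.

Let $J=\{j:x^-_j>0\}$. By minimality, for each $j\in J$ some $z^{(j)}\in Q$ equals $x^-$ in coordinate $j$ and exceeds it in all other coordinates. Hence $(x^-)^+\in\mathcal Y_i$ agrees with $x^-$ on $J$.

Slightly raising the coordinates of $x^-$ in a subset $J'\subset J$ adds exactly the points $z^{(j)}$, $j\in J'$, to its trace. This produces $2^{|J|}$ traces inside $Q$, so $|J|\le\log_2\Delta_{61t}\le Ch_i$. We may therefore take for $\mathcal X_i$ all vectors obtained from an element of $\mathcal Y_i$ by keeping at most $Ch_i$ coordinates and setting the others to zero. ∎

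## Appendix B. Proof of Theorem 9

Under $(\mathrm T_s)$, the proof of Corollary 8 shows that $\theta$ is bounded and that $R(k/\theta)=O(r_s(k))$. The upper bound follows from the second part of Theorem 7 with $T=1$. For the lower bound we use Assouad's method.

*The family.* Let $a_j=c_sj^{-1-1/s}$, with $c_s$ chosen so that $\sum_{j\ge1}a_j=1/2$. Put
$$
\kappa_j=\min\{a_j,\sqrt{a_j/(12k)}\},\qquad\tau=3k/n\le1/4 .
$$
Index the coordinates by $0,1,\dots,\lceil k\rceil$. Let $v_0=0$ and $v_j\in\{a_j,a_j+\kappa_j\}$ for $j\ge1$, so that $\sum_jv_j\le1$.

Draw a random set of coordinates. It is the full set with probability $\tau$, the singleton $\{j\}$ with probability $\tau v_j$, and empty otherwise. Independently draw $Y$ uniform on $(0,1)$. Let $X^j=-Y$ on the chosen set and $X^j=-1-Y$ elsewhere. The margins are continuous, and on $[0,\tau]^d$ the function $\tilde F$ equals
$$
l_v(x)=\max_j\frac{x_j}{1+v_j}+\sum_j\frac{v_jx_j}{1+v_j}.
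$$

*The tail of $K$.* The limit process consists of common shocks at rate $1$ and shocks to coordinate $j$ alone at rate $v_j$. Hence $K=1+\#\{j\ge1:E_j<v_jE_0\}$, with independent standard exponential variables $E_j$. For every $y>0$,
$$
\mathbb P(K>m)\le m!\sum_{|J|=m}\prod_{j\in J}v_j\le m!\,y^{-m}\prod_j(1+2ya_j).
$$
Take $y=m^{1+1/s}$. The logarithm of the last product is at most
$$
m\int_0^\infty\log(1+2c_sw^{-1-1/s})\,dw=C_sm .
$$
So $\mathbb P(K>m)\le e^{C_sm}m^{-m/s}$, and $(\mathrm T_s)$ holds for a suitable $M_s$.

*Separation.* The cube $[0,1/2]^d$ lies in every ball $\{l_v\le1\}$. Evaluating at its vertices with $x_0=1/2$ gives
$$
\sup_{[0,1/2]^d}|l_v-l_{v'}|\ge\frac14\sum_j\Big|\frac{v_j}{1+v_j}-\frac{v'_j}{1+v'_j}\Big|\ge\frac{\|v-v'\|_1}{16}.
$$
Given $\hat l$, let $l_{\hat v}$ be the member of the family nearest to it on this cube. The truncated loss of $\hat l$ is then at least $\|\hat v-v\|_1/32$.

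*Testing.* Suppose that $v$ and $v'$ differ only at $j$. The empty set has probability at least $1/2$, so the $\chi^2$ divergence for one observation is at most $2\tau\kappa_j^2/a_j$. The Kullback–Leibler divergence between the samples is thus at most $6k\kappa_j^2/a_j\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

Under the uniform prior on $v$, it follows that $\mathbb P(\hat v_j\ne v_j)\ge1/4$ for each $j\ge1$. The risk is therefore at least
$$
\frac1{128}\sum_j\kappa_j\ \ge\ c'_s\,k^{-1/2}\sum_{j\le k^{s/(1+s)}}j^{-(1+1/s)/2}\ \asymp\ r_s(k).\qquad∎
$$

## Appendix C. Proof of Theorem 10

In this appendix, constants may depend on $\alpha$, $p$ and the auxiliary exponents. The measure $\Lambda$ is the image of $dr\otimes\mathbb P$ under $(r,W)\mapsto z=(re^{-W(\sigma_j)})_j$. Put $r^*=\exp\sup_{[0,1]^p}W$, which has all moments, and $\theta_*=\mathbb Er^*\ge\theta$.

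**Upper bound.** Fix $\beta\in(0,\alpha)$, let $m$ be large, and put $q=\lceil m/\log m\rceil$. Choose at most $q$ sites as *landmarks*, so that every site is within $Cq^{-1/p}$ of one of them. Set
$$
\omega=2(\log m)(Cq^{-1/p})^\beta=m^{-\beta/p+o(1)}.
$$
By (3), $\mathbb P(K=m)$ is the measure of the bases with $m$ points and $l(\wedge S)\le1$. Every point of such a basis has $r\le r^*$. We divide its points into three types.

- A point is *rough* if the $\beta$-Hölder constant of $W$ on $[0,1]^p$ exceeds $\log m$. This constant has Gaussian tails, by the theorems of Kolmogorov and Fernique. By Cauchy–Schwarz, the rough points with $r\le r^*$ have measure at most $Ce^{-c\log^2m}\le\theta_*\omega$.
- For each landmark, select a smallest non-rough point at that landmark. These are the *leaders*. There are at most $q$ of them, and each ranges over a set of measure at most $\theta_*$. Let $y$ be their componentwise minimum.
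- Any remaining point $z$ is at least $y$ at every landmark, so $z\ge e^{-\omega}y$ at every site. It is also below $y$ somewhere, since $S$ is a basis. Thus $\min_jz_j/y_j\in[e^{-\omega},1)$. Given $W$ and the leaders, this confines $r\le r^*$ to a set of length at most $\omega r^*$. So $z$ ranges over a set of measure at most $\theta_*\omega$.

Summing over the $3^m$ assignments of types gives
$$
\mathbb P(K=m)\le(3\theta_*)^m\omega^{m-q}=m^{-(\beta/p-o(1))m},
$$
uniformly over the sites. Hence $(\mathrm T_s)$ holds for every $s>p/\alpha$. Since $p/\alpha>1$, Corollary 8(b) gives the upper bound.

**Lower bound.** Molchan (1999) proved that, as $t\to\infty$,
$$
\mathbb P(G<1\text{ on }[-t,t]^p)=t^{-p+o(1)}.
$$
Let $\phi$ be smooth and supported in the unit ball, with $\phi(0)=1$. The function $2(\phi-1)$ belongs to the Cameron–Martin space of $G$, because it vanishes at $0$ and $\int|\hat\phi(w)|^2|w|^{p+2\alpha}dw<\infty$. The density of a fixed Cameron–Martin shift has all moments. By Hölder's inequality, the shift therefore preserves a lower bound of the form $t^{-p+o(1)}$. Shifting, and then using self-similarity with $t=1/\delta$, we obtain
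$$
\mathbb P\big(G\le-\delta^\alpha\text{ on }[-1,1]^p\cap\{|\sigma|\ge\delta\}\big)\ge\delta^{p+o(1)}.\tag{10}
$$

Let $\delta=k^{-\gamma}$, where $1/(\alpha+p)<\gamma<1/p$. A grid with at least $k$ sites contains a $\delta$-separated set $J$ of $m\asymp\delta^{-p}$ sites. For $j\in J$, let
$$
B_j=\{z:\ z_j<1\le z_{j'}\text{ for all }j'\in J\setminus\{j\}\}.
$$
Under the law tilted by $e^{W(\sigma_j)}$, the field $W-W(\sigma_j)$ is distributed as $W(\cdot-\sigma_j)$. Since $W\le G$, (10) gives
$$
\Lambda(B_j)=\mathbb E\Big(1-\max_{j'\in J\setminus\{j\}}e^{W(\sigma_{j'}-\sigma_j)}\Big)_+\ge\delta^{\alpha+p+o(1)}.
$$

Suppose that $N_m$ has exactly one point in each $B_j$, and no other point with a coordinate in $J$ below $1$. Each of these $m$ points then attains a coordinate of $\wedge N_m$. Therefore
$$
\mathbb P(K\ge m)\ge e^{-\theta_*m}\prod_{j\in J}m\Lambda(B_j)\ge(4\varepsilon)^m
$$
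for some $\varepsilon=\delta^{\alpha+o(1)}$. By (2), $D(\varepsilon)\log(1/\varepsilon)\ge m\log2$. Hence, for large $k$,
$$
D(\varepsilon)/\varepsilon\ge k^{\gamma(\alpha+p)-o(1)}\ge k .
$$
Theorem 6 gives $\mathcal E(k)\ge c\varepsilon=k^{-\gamma\alpha+o(1)}$. Letting $\gamma\downarrow1/(\alpha+p)$ completes the proof. ∎
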